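\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Attainable subspaces and lower bounds on the moduli of continuity of control selections for heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how regularly a control can depend on its target, for internally controlled heat equations with bounded potentials. Controls belong to $L^p(0,T;L^2(\Omega))$, and the norm of a target is the least norm of a control reaching it. When $p=\infty$ and the boundary of the control region has a Lipschitz piece inside $\Omega$, no rule assigning controls to targets is uniformly continuous on the unit ball. When the control acts on all of $\Omega$, there is a bounded linear rule. For $1<p<\infty$, the optimal control is H\"older continuous on the unit ball, with exponent $\min\{p/2,2/p\}$. In every bounded $C^2$ domain of dimension at least two, we construct an open control region, with infinitely many holes, for which no rule, optimal or not, has a better exponent. One region serves for all potentials, all $T$ and all $p$. For this region, a bounded linear rule exists only when $p=2$.\\

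\noindent\textbf{2020 AMS Subject Classifications.} 93B03, 93C20, 49K40, 46B80\\

\noindent\textbf{Keywords.} Attainable subspaces, control selections, modulus of continuity, norm optimal controls, heat equations
\end{abstract}

\section{Introduction}

Fix a bounded domain $\Omega\subset\R^d$ ($d\geq1$) of class $C^2$, a non-empty open set $\omega\subset\Omega$, a time $T>0$ and a potential $a\in L^\infty(\Omega\times(0,T))$. All functions are real, and $\chi_E$ is the characteristic function of a set $E$. The state equation is
\begin{equation}\label{state}
\begin{cases}
y_t-\Delta y+ay=\chi_\omega u&\text{in }\Omega\times(0,T),\\
y=0&\text{on }\partial\Omega\times(0,T),\\
y(0)=0&\text{in }\Omega,
\end{cases}
\end{equation}
with $u\in L^p(0,T;L^2(\Omega))$ and $1<p\leq\infty$. We set $Lu\triangleq y(T)$, and $q$ is always the conjugate exponent of $p$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ in the space variable. For functions of space and time, $\|\cdot\|_p$ is the norm of $L^p$ in time with values in $L^2$, and $(\cdot,\cdot)$ is the integral of the product.

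Following Wang, Xu and Zhang \cite{WXZ}, the attainable subspace is the Banach space
\begin{equation}\label{ATp}
A_{T,p}\triangleq\big\{Lu\mid u\in L^p(0,T;L^2(\Omega))\big\},\qquad
\|z\|_{A_{T,p}}\triangleq\inf\big\{\|u\|_p\mid Lu=z\big\}.
\end{equation}
Let $Y_{T,q}$ be the closure in $L^q(0,T;L^2(\omega))$ of the functions $\chi_\omega\varphi$, where
\begin{equation}\label{adjoint}
\varphi_t+\Delta\varphi-a\varphi=0\ \text{ in }\Omega\times(0,T),\qquad \varphi|_{\partial\Omega}=0,\qquad \varphi(T)\in L^2(\Omega).
\end{equation}
Since $(u,\chi_\omega\varphi)=\langle Lu,\varphi(T)\rangle$, two controls $u,v\in L^p(0,T;L^2(\Omega))$ satisfy
\begin{equation}\label{duality}
Lu=Lv\quad\Longleftrightarrow\quad (u,\xi)=(v,\xi)\ \text{ for all }\xi\in Y_{T,q}.
\end{equation}

For $1<p<\infty$, Theorem 1.1 of \cite{WXZ} gives a norm preserving bijection from $Y_{T,q}$ onto $A_{T,p}$. It comes with a formula for the optimal control of each target, that is, the unique control attaining the infimum in (\ref{ATp}). That paper notes that the bijection is nonlinear unless $p=2$, and it leaves the case $p=\infty$ open (Remarks 1.2 and 2.1 there). One may hope to do better by giving up optimality. At the price of a constant factor in the cost, can the control be chosen linearly in the target? If not, how continuously can it be chosen?

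\begin{Definition}\label{def-selection}
Let $\mathcal B$ be the closed unit ball of $A_{T,p}$. A control selection on $A_{T,p}$ is any map $R:\mathcal B\to L^p(0,T;L^2(\Omega))$ such that $LR(z)=z$ for all $z\in\mathcal B$. Its modulus of continuity is
\begin{equation*}
\mu_R(\eta)\triangleq\sup\big\{\|R(z)-R(z')\|_p\mid z,z'\in\mathcal B,\ \|z-z'\|_{A_{T,p}}\leq\eta\big\},\quad\eta>0.
\end{equation*}
We call $R$ linear if it is the restriction of a bounded linear operator on $A_{T,p}$.
\end{Definition}

For $p=\infty$ we use the following condition.
\begin{itemize}
\item[(H)] Near some point of $\partial\omega\cap\Omega$, the set $\omega$ is, after a rotation, the region above the graph of a Lipschitz function (a half-line, if $d=1$).
\end{itemize}
For $1<p<\infty$ we put $\gamma_p\triangleq\min\{p/2,\,2/p\}$. We prove two theorems.

\begin{Theorem}\label{thm-infty}
$(i)$ There is a constant $c_d>0$, depending only on $d$, such that under {\rm(H)} every control selection $R$ on $A_{T,\infty}$ satisfies
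\begin{equation}\label{lower-infty}
\mu_R(\eta)\geq c_d\quad\text{for all }\eta>0.
\end{equation}
$(ii)$ If $\omega=\Omega$, there is a linear control selection on $A_{T,\infty}$.
\end{Theorem}

\begin{Theorem}\label{thm-p}
$(i)$ Let $1<p<\infty$, and let $R_p(z)$ be the optimal control of $z\in A_{T,p}$. Then $\mu_{R_p}(\eta)\leq C_p\,\eta^{\gamma_p}$ for all $\eta>0$, where $C_p$ depends only on $p$.

$(ii)$ Let $d\geq2$, let $\omega_0\subset\Omega$ be open, and let $B\subset\omega_0$ be an open ball. There is a compact set $K\subset B$, made of one point and a sequence of disjoint closed cubes converging to it, with the following property. If $\omega=\omega_0\setminus K$, then for all $T>0$, $a\in L^\infty(\Omega\times(0,T))$ and $p\in(1,\infty)$, every control selection $R$ on $A_{T,p}$ satisfies
\begin{equation}\label{lower-p}
\liminf_{\eta\to0^+}\ \eta^{-\gamma_p}\mu_R(\eta)>0.
\end{equation}
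\end{Theorem}

\begin{Corollary}\label{cor}
Assume either that $p=\infty$ and {\rm(H)} holds, or that $p\in(1,\infty]\setminus\{2\}$ and $\omega$ is the region constructed in Theorem \ref{thm-p}$(ii)$. Then $(i)$ there is no linear control selection on $A_{T,p}$; $(ii)$ $Y_{T,q}$ is not complemented in $L^q(0,T;L^2(\omega))$; $(iii)$ if $p>2$, then for all $z$ in a dense $G_\delta$ subset of $A_{T,p}$, the control of least $L^2$-norm reaching $z$ does not belong to $L^p(0,T;L^2(\Omega))$.
\end{Corollary}

\begin{Remark}
$(i)$ Every Lipschitz open set $\omega\neq\Omega$ satisfies {\rm(H)}, so Theorem \ref{thm-infty} is a dichotomy among Lipschitz control regions. $(ii)$ Both lower bounds apply to the plain heat equation, $a=0$. $(iii)$ Shrinking the ball does not help. If $R$ selects controls on the closed ball of center $z_0$ and radius $\delta$, then $z\mapsto\delta^{-1}(R(z_0+\delta z)-R(z_0))$ is a control selection. $(iv)$ Continuous selections always exist, by the Bartle--Graves theorem \cite{BG}. $(v)$ Targets are measured in the norm (\ref{ATp}). Nothing is claimed about null controls as functions of an initial state in $L^2(\Omega)$. $(vi)$ For finite $p\neq2$, we do not know whether (\ref{lower-p}) can hold for all selections when $\omega$ is Lipschitz, or when $d=1$.
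\end{Remark}

Attainable subspaces are now much better understood than at the time of \cite{WXZ}. Representation theorems for abstract time-invariant systems are in \cite{WZ}. For the heat equation on an interval with $L^2$ Dirichlet controls at both ends, the attainable subspace is the Bergman space of a square \cite{HO}. The small-time cost of reaching its elements is estimated in \cite{Gl}, which also surveys the subject. Equations in a ball with lower order terms are treated in \cite{ET}. With $L^2$ controls our question does not arise, since the optimal control is linear in the target. We know of no earlier lower bound valid for all control selections of a heat equation, and of no earlier proof that linear selections can fail to exist for (\ref{state}).

The closest results come from other parts of analysis. There is no bounded linear right inverse for the trace map from $W^{1,1}$ onto $L^1$ \cite{Pe}, and no bounded linear way to solve $\operatorname{div}Y=f$ with $f\in L^d$ and $Y\in L^\infty$ \cite{BB} (see also \cite[Section 8]{Ar}). Kalton \cite{Ka} proved that the quotient map $\ell_\infty\to\ell_\infty/c_0$ has no uniformly continuous selection on the unit ball. Our two positive statements are of a standard kind (see \cite[Chapter 2]{BL} for the continuity of nearest point maps). They are included to show that the lower bounds are sharp.

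The lower bounds borrow several ideas. Testing a nonlinear map on a discrete cube goes back to Enflo \cite{En}. For Theorem \ref{thm-infty}, we find near a flat point of $\partial\omega$ a family of targets which imitates the dyadic model of BMO in \cite{FJ}. For Theorem \ref{thm-p}, we reproduce Rosenthal's badly complemented diagonal subspaces of $\ell_q\oplus\ell_2$ \cite{Ro} by solutions of the heat equation. To do so, we let the local density of $\omega$ grow exponentially in one direction. Exponential solutions, as in \cite{SU}, then look like pulses of a transport equation. These pulses cross a wide, weakly controlled zone together, and a narrow, strongly controlled zone one after another.

Section 2 collects the tools shared by the two lower bounds. Theorem \ref{thm-infty} is proved in Section 3. Theorem \ref{thm-p} and Corollary \ref{cor} are proved in Section 4, apart from one lemma, whose proof is in the Appendix.

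\section{Rescaled equations and averages over signs}

For a control selection $R$, put $M_R\triangleq\sup_{z\in\mathcal B}\|R(z)\|_p$. If $M_R=\infty$, then $\mu_R\equiv\infty$, because $\mathcal B$ is convex and bounded. \emph{In proving lower bounds we therefore assume that $M_R<\infty$.}

Given $x_0\in\Omega$ and $r>0$, set
$$
\Omega_r\triangleq\frac{\Omega-x_0}{r},\quad \omega_r\triangleq\frac{\omega-x_0}{r},\quad T_r\triangleq\frac{T}{r^2},\quad a_r(x,s)\triangleq r^2a(x_0+rx,T-r^2s).
$$
The variable $s$ measures the remaining time. The \emph{system rescaled at $(x_0,r)$} is
\begin{equation}\label{rescaled}
-y_s-\Delta y+a_ry=\chi_{\omega_r}u\ \text{ in }\Omega_r\times(0,T_r),\qquad y|_{\partial\Omega_r}=0,\qquad y(T_r)=0.
\end{equation}
Its final state is $y(0)$, and its adjoint equation is
\begin{equation}\label{rescaled-adj}
\varphi_s-\Delta\varphi+a_r\varphi=0\ \text{ in }\Omega_r\times(0,T_r),\qquad\varphi|_{\partial\Omega_r}=0,\qquad\varphi(0)\in L^2(\Omega_r).
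\end{equation}
The map sending $u$ to $r^{-d/2-2/p}u\big((x-x_0)/r,(T-t)/r^2\big)$ is a linear isometry between the two control spaces, and it matches the controls with zero final state. So it induces an isometry between the attainable subspaces. It turns a control selection for (\ref{state}) into one for (\ref{rescaled}), with the same $\mu_R$ and $M_R$. Hence we may bound $\mu_R$ from below in any rescaled system. There we keep the letters $L$ and $R$, and write $A_p$ and $Y_q$ for the analogues of $A_{T,p}$ and $Y_{T,q}$. Property (\ref{duality}) still holds.

Let $\mathcal D$ be the linear span of the fourth order derivatives of Schwartz functions on $\R^d$. A \emph{free solution} is a function $\phi(s)=e^{s\Delta}\phi_0$ on $\R^d\times(0,\infty)$, with $\phi_0\in\mathcal D$. By Plancherel's theorem,
\begin{equation}\label{decay}
\|\phi(s)\|+\big\||x|\nabla\phi(s)\big\|\leq C(1+s)^{-2}.
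\end{equation}

\begin{Lemma}\label{lem-transplant}
Let $\phi$ be a free solution and $1\leq q<\infty$. Rescale at $(x_m,r_m)$, where the points $x_m$ stay in a compact subset of $\Omega$ and $r_m\to0$. Then there are solutions $\varphi_m$ of the corresponding equations (\ref{rescaled-adj}) such that
$$
\|\varphi_m-\phi\|_{L^q(0,T_{r_m};L^2(\Omega_{r_m}))}\to0.
$$
\end{Lemma}

\begin{proof}
Take $\zeta\in C_c^\infty(\R^d)$, equal to $1$ near $0$, with $x_m+\operatorname{supp}\zeta\subset\Omega$ for all $m$. Put $\zeta_m(x)\triangleq\zeta(r_mx)$, and let $\varphi_m$ solve (\ref{rescaled-adj}) with $\varphi_m(0)=\zeta_m\phi(0)$. The difference $e_m\triangleq\varphi_m-\zeta_m\phi$ has zero initial and boundary values, and
$$
(\partial_s-\Delta+a_{r_m})e_m=2\nabla\zeta_m\cdot\nabla\phi+\phi\Delta\zeta_m-a_{r_m}\zeta_m\phi.
$$
Since $|\nabla\zeta_m(x)|\leq Cr_m^2|x|$, the right side is at most $Cr_m^2G$ in absolute value, where $G\triangleq|\phi|+|x||\nabla\phi|$. Also $|a_{r_m}|T_{r_m}\leq T\|a\|_{L^\infty}$. Comparison with the heat equation on $\R^d$ gives
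$$
\|e_m(s)\|\leq Cr_m^2\Psi(s)\ \text{ for }0<s<T_{r_m},\qquad \Psi(s)\triangleq\int_0^s\|e^{(s-\sigma)\Delta}G(\sigma)\|\,\mathrm d\sigma.
$$
By (\ref{decay}), $G\in L^1(0,\infty;L^2(\R^d))$. Since $e^{s\Delta}\to0$ strongly on $L^2(\R^d)$ as $s\to\infty$, the function $\Psi$ is bounded and tends to $0$ at infinity. Hence
$$
\|e_m\|_q^q\leq Cr_m^{2q}\int_0^{T/r_m^2}\Psi(s)^q\,\mathrm ds\to0,
$$
also when $q=1$. Finally, $\|(1-\zeta_m)\phi\|_q\to0$ by dominated convergence.
\end{proof}

We write $\E$ for the average over all sign vectors $\eps\in\{-1,1\}^{\mathcal I}$, where $\mathcal I$ is a finite set.

\begin{Lemma}\label{lem-signs}
Let $R$ be a control selection on $A_p$. Let $(z_i)_{i\in\mathcal I}\subset A_p$ satisfy $\|\sum_i\eps_iz_i\|_{A_p}\leq1$ for all $\eps$. Define
$$
F(\eps)\triangleq R\Big(\sum_i\eps_iz_i\Big),\qquad v_i\triangleq\E[\eps_iF(\eps)].
$$
Then $Lv_i=z_i$ and $\|v_i\|_p\leq M_R$. Suppose further that $S\subset\mathcal I$ and $\|\sum_{i\in S}\eps_iz_i\|_{A_p}\leq\eta$ for all $\eps$. Then $\|v_i\|_p\leq\frac12\mu_R(2\eta)$ for $i\in S$, and, when $p=\infty$,
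\begin{equation}\label{bessel}
\sum_{i\in S}\|v_i(s)\|^2\leq\tfrac14\mu_R(2\eta)^2\quad\text{for a.e. }s.
\end{equation}
\end{Lemma}

\begin{proof}
We have $Lv_i=\E[\eps_i\sum_j\eps_jz_j]=z_i$, and the bound by $M_R$ is clear. Let $\eps^S$ be $\eps$ with the signs in $S$ reversed, and put $D(\eps)\triangleq F(\eps)-F(\eps^S)$. Then $\|D(\eps)\|_p\leq\mu_R(2\eta)$, and $\E[\eps_iD(\eps)]=2v_i$ for $i\in S$. This bounds $\|v_i\|_p$. The functions $\eps\mapsto\eps_i$ are orthonormal, so Bessel's inequality gives $4\sum_{i\in S}\|v_i(s)\|^2\leq\E\|D(\eps)(s)\|^2$. This proves (\ref{bessel}).
\end{proof}

\section{Control selections on $A_{T,\infty}$}

This section proves Theorem \ref{thm-infty}. Write $x=(x_1,x')$ and $\Pi\triangleq\{x_1>0\}$. Let $\Delta'$ be the Laplacian in $x'$, and let $U$ be the open ball of center $(1,0,\dots,0)$ and radius $1/10$. We first show that free solutions, seen from $\Pi$, can imitate a pulse which starts at any prescribed time.

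\begin{Lemma}\label{lem-pulse}
There is a function $\Xi$ on $\R^d\times\R$, vanishing outside $\Pi\times(0,\infty)$, with the following properties:

$(i)$ $\Xi$ is a smooth solution of $\Xi_s=\Delta\Xi$ in $\Pi\times(0,\infty)$, and $\Xi(\cdot,1/2)\not\equiv0$ on $U$;

$(ii)$ $\|\Xi(s)\|\leq C(1+s)^{-2}$ for $s>0$;

$(iii)$ for each $\sigma>0$, the function $\Xi(x,s-\sigma)$ is a limit in $L^1(0,\infty;L^2(\R^d))$ of functions $\chi_\Pi\phi$, with $\phi$ a free solution.
\end{Lemma}

\begin{proof}
Take $0\neq g\in C_c^\infty(-\infty,0)$. Let $b(\cdot,s)\triangleq e^{s\partial_1^2}g''''$ for $s>0$, and $b\triangleq0$ for $s\leq0$. Take a Schwartz function $h\neq0$ on $\R^{d-1}$ whose Fourier transform has compact support. Then $h(\cdot,s)\triangleq e^{s\Delta'}h$ is a Schwartz function for every $s\in\R$. (If $d=1$, put $h\equiv1$.) Define $\Xi\triangleq\chi_\Pi\, b(x_1,s)h(x',s)$. The function $b(x_1,1/2)h(x',1/2)$ is real analytic and not identically zero, which gives $(i)$. Property $(ii)$ follows from (\ref{decay}).

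For $\ell>0$, let $G_\ell(s)\triangleq\ell(4\pi s^3)^{-1/2}e^{-\ell^2/4s}$. Its Laplace transform is $e^{-\ell\sqrt\lambda}$. That of the one-dimensional heat kernel at distance $\varrho$ is $e^{-\varrho\sqrt\lambda}/(2\sqrt\lambda)$. As $g$ is supported in $(-\infty,0)$, it follows that
\begin{equation}\label{convolution}
b(x_1+\ell,\cdot)=G_\ell*b(x_1,\cdot)\quad\text{for }x_1>0,
\end{equation}
with convolution in $s$. The span of the $G_\ell$ is dense in $L^1(0,\infty)$. Indeed, if $c\in L^\infty(0,\infty)$ annihilates all of them, then $\int_0^\infty\tau^{-1/2}c(1/\tau)e^{-\ell^2\tau/4}\,\mathrm d\tau=0$ for all $\ell>0$, and the Laplace transform is injective.

By (\ref{convolution}) and Young's inequality, the closed span of the functions $b(x_1+\ell,s)$ in $L^1(0,\infty;L^2(0,\infty))$ contains $G*b$ for every $G\in L^1(0,\infty)$. Letting $G$ approximate the Dirac mass at $\sigma$, we see that it contains $b(x_1,s-\sigma)$. Now multiply by $h(x',s-\sigma)$, whose $L^2$-norm is bounded for $s\geq0$. Each $b(x_1+\ell,s)h(x',s-\sigma)$ is a free solution, so $(iii)$ follows.
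\end{proof}

\begin{proof}[Proof of part $(i)$ of Theorem \ref{thm-infty}]
By (H) and Rademacher's theorem, there is a point $x_0\in\partial\omega\cap\Omega$ where the graph is differentiable. After a rotation, the sets $\omega_r$ rescaled at $x_0$ have this property: for small $r$, they contain any given compact subset of $\Pi$ and miss any given compact subset of $\{x_1<0\}$. We fix $n\in\mathbb N$ and work in the system rescaled at $(x_0,r)$, with $r$ small.

\medskip\noindent\emph{Step 1. Targets indexed by dyadic intervals.}
By Lemma \ref{lem-pulse}$(i)$, there is $w\in C_c^\infty(U\times(0,1))$ with $\langle w(1/2),\Xi(1/2)\rangle=1$. Put $\alpha\triangleq-w_s-\Delta w$ and $C_0\triangleq\|\alpha\|_\infty+\|w\|_\infty$. These depend only on $d$. Integration by parts gives
\begin{equation}\label{pair-one}
\int_{1/2}^1\langle\alpha(s),\Xi(s)\rangle\,\mathrm ds=1.
\end{equation}
Let $\mathcal I$ be the set of dyadic intervals $I=[\sigma,\sigma+|I|)\subset[1,2)$ of lengths $2^{-1},\dots,2^{-n}$. Thus $\sum_{I\in\mathcal I}|I|=n$. Let $I^-$ and $I^+$ be the left and right halves of $I$. For $f\in\{w,\alpha,\Xi\}$, write
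$$
f_I(x,s)\triangleq|I|^{-d/4}f\big(|I|^{-1/2}x,\,|I|^{-1}(s-\sigma)\big).
$$
Take $r$ so small that $T_r>2$, $|a_r|\leq1$ and all the balls $|I|^{1/2}U$ lie in $\omega_r$. The control
$$
u_I\triangleq(-\partial_s-\Delta+a_r)(|I|w_I)=\alpha_I+|I|a_rw_I
$$
is supported in $|I|^{1/2}U\times I$, and $\|u_I\|_\infty\leq C_0$. Its state is $|I|w_I$, so $Lu_I=0$. Hence one target can be reached from either half of $I$:
$$
z_I\triangleq L(\chi_{I^+}u_I)=-L(\chi_{I^-}u_I).
$$
The balls $2^{-l/2}U$, $l\in\mathbb N$, are pairwise disjoint, and so are the intervals of a given length. At each time the $u_I$ are therefore orthogonal. Suppose that $S\subset\mathcal I$, and that one half of each $I\in S$ can be chosen so that no point lies in more than $N$ chosen halves. Then
\begin{equation}\label{overlap}
\Big\|\sum_{I\in S}\eps_Iz_I\Big\|_{A_\infty}\leq C_0\sqrt N\quad\text{for all }\eps.
\end{equation}

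For $S=\mathcal I$ we can take $N=n$. For $s>0$ and an integer $\nu\geq0$, let
$$
S_\nu(s)\triangleq\big\{I\in\mathcal I\mid s\in I+\nu|I|\big\}.
$$
This set has at most one interval of each length, and for it we can take $N=2$. If $\nu=0$, choose the halves which do not contain $s$; they are pairwise disjoint. If $\nu\geq1$, choose the left halves. A point $s'\in I^-$ then satisfies $(\nu-\frac12)|I|<s-s'<(\nu+1)|I|$. Since $(\nu+1)/(\nu-\frac12)\leq4$, at most two dyadic lengths are possible for a given $s'$.

\medskip\noindent\emph{Step 2. An upper bound.}
Put $\kappa\triangleq1/(C_0\sqrt n)$ and $\mu\triangleq\mu_R(4/\sqrt n)$. By (\ref{overlap}), Lemma \ref{lem-signs} applies to the targets $\kappa z_I$. Let $v_I$ be the resulting controls, extended by zero. Only finitely many subsets of $\mathcal I$ occur as $S_\nu(s)$. So (\ref{bessel}) shows that, for a.e. $s$ and all $\nu$,
$$
\sum_{I\in S_\nu(s)}\|v_I(s)\|^2\leq\mu^2.
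$$
The set $S_\nu(s)$ is empty unless $1\leq s\leq2+\nu$. By the Cauchy--Schwarz inequality,
$$
\sum_{I\in\mathcal I}\int_{I+\nu|I|}\|v_I(s)\|\,\mathrm ds
\leq\sqrt n\,\Big(\int_1^{2+\nu}\sum_{I\in S_\nu(s)}\|v_I(s)\|^2\,\mathrm ds\Big)^{1/2}\leq\mu\sqrt{n(1+\nu)}.
$$
Now $\Xi_I$ vanishes to the left of $I$, and $\|\Xi_I(s)\|\leq C(1+\nu)^{-2}$ on $I+\nu|I|$. Summing over $\nu$, we get
\begin{equation}\label{upper-sum}
\sum_{I\in\mathcal I}(v_I,\Xi_I)\leq C'\mu\sqrt n,
\end{equation}
where $C'$ depends only on $d$.

\medskip\noindent\emph{Step 3. A lower bound.}
Let $\delta>0$. The class of free solutions is invariant under parabolic dilations. By Lemma \ref{lem-pulse}$(iii)$, each $\Xi_I$ can thus be approximated in $\|\cdot\|_1$ by functions $\chi_\Pi\phi$. For a fixed free solution $\phi$, dominated convergence gives $\|(\chi_{\omega_r}-\chi_\Pi)\phi\|_1\to0$ as $r\to0$. By Lemma \ref{lem-transplant}, for all small $r$ there are $\xi_I\in Y_1$ with
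$$
\|\xi_I-\Xi_I\|_{L^1(0,T_r;L^2(\Omega_r))}\leq\delta|I|\quad\text{for all }I\in\mathcal I.
$$
Since $Lv_I=\kappa z_I$, property (\ref{duality}) gives $(v_I,\xi_I)=\kappa(\chi_{I^+}u_I,\xi_I)$. By (\ref{pair-one}), $(\chi_{I^+}u_I,\Xi_I)=|I|(1+O(r^2))$. Therefore
$$
(v_I,\Xi_I)\geq\kappa|I|\big(1-O(r^2)-C_0\delta\big)-M_R\delta|I|.
$$
Choosing first $\delta$ and then $r$ small, we make the right side at least $\kappa|I|/2$. Summing over $I$ and using (\ref{upper-sum}), we find $\sqrt n/(2C_0)\leq C'\mu\sqrt n$. So $\mu_R(4/\sqrt n)\geq1/(2C_0C')$ for every $n$. As $\mu_R$ is nondecreasing, (\ref{lower-infty}) follows.
\end{proof}

\begin{proof}[Proof of part $(ii)$ of Theorem \ref{thm-infty}]
Let $\Lambda$ be $-\Delta$ on $\Omega$ with the Dirichlet condition. If $z=Lu$, then
$$
z=\int_0^Te^{-\sigma\Lambda}(u-ay)(T-\sigma)\,\mathrm d\sigma,\qquad\|u-ay\|_\infty\leq C\|u\|_\infty.
$$
The operator $\Lambda^2e^{-(s+\sigma)\Lambda}$ has norm at most $C(s+\sigma)^{-2}$. Hence
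\begin{equation}\label{besov}
\|z\|+\sup_{s>0}\|s\Lambda^2e^{-s\Lambda}z\|\leq C\|z\|_{A_{T,\infty}}.
\end{equation}
Put $Z(s)\triangleq(1+2s\Lambda)e^{-s\Lambda}z$. This function is continuous on $[0,T]$, and it satisfies $Z(0)=z$, $\|Z(s)\|\leq C\|z\|$ and $-Z'+\Lambda Z=4s\Lambda^2e^{-s\Lambda}z$. So $\tilde y(t)\triangleq(t/T)Z(T-t)$ goes from $0$ to $z$. The control $\tilde y_t+\Lambda\tilde y+a\tilde y$ is linear in $z$, and by (\ref{besov}) its norm is at most $C\|z\|_{A_{T,\infty}}$.
\end{proof}

\begin{Remark}
For $p=\infty$, optimality does not even single out a control. So the uniqueness in \cite[Lemma 2.2]{WXZ} does not extend to this case, for any $\omega$ and $a$. (For $\omega=\Omega$, related phenomena are studied in \cite{Fa}.) Indeed, Lemma \ref{lem-transplant}, used at a point of $\omega$, gives unit vectors $\xi_m\in Y_{T,1}$ whose mass concentrates at $t=T$. Along a subsequence there are disjoint intervals $I_m\subset(T/2,T)$ with $\int_{I_m}\|\xi_m\|\,\mathrm dt\to1$. Let $u(t)=\xi_m(t)/\|\xi_m(t)\|$ when $t\in I_m$ and $\xi_m(t)\neq0$, and let $u(t)=0$ otherwise. Then $\|u\|_\infty=1$ and $(u,\xi_m)\to1$, so $u$ is optimal for $Lu$ by (\ref{duality}). It vanishes on $(0,T/2)$. Hence $u+w_t-\Delta w+aw$ is also optimal for $Lu$, for every $w\in C_c^\infty(\omega\times(0,T/2))$ which is small in $C^2$.
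\end{Remark}

\section{Control selections on $A_{T,p}$ for $1<p<\infty$}

Here $p\in(1,\infty)$. We begin with the upper bound.

\begin{proof}[Proof of part $(i)$ of Theorem \ref{thm-p}]
Let $J_pb\triangleq\|b\|^{p-2}b$ for $b\in L^2(\Omega)$, with $J_p0=0$. We use the elementary inequality
$$
\langle J_pb-J_pb',b-b'\rangle\geq c_p(\|b\|+\|b'\|)^{p-2}\|b-b'\|^2.
$$
Integrating it in time, and using H\"older's inequality when $p<2$, we obtain
\begin{equation}\label{monotone}
D\triangleq(J_pu-J_pu',u-u')\geq c_p'\|u-u'\|_p^{\max\{p,2\}}\quad\text{if }\|u\|_p,\|u'\|_p\leq1.
\end{equation}
Since $J_q$ is the inverse of $J_p$, the same inequality for $q$ gives $D\geq c_q'\|J_pu-J_pu'\|_q^{\max\{q,2\}}$.

Let $z,z'\in\mathcal B$ with $\|z-z'\|_{A_{T,p}}\leq\eta$. Let $u,u',v$ be the optimal controls of $z,z',z-z'$. By optimality, $J_pu$ and $J_pu'$ annihilate the kernel of $L$, which contains $u-u'-v$. Hence
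$$
D=(J_pu-J_pu',v)\leq C\eta D^{1/\max\{q,2\}}.
$$
Thus $D\leq C\eta^{\min\{p,2\}}$, and (\ref{monotone}) gives $\|u-u'\|_p\leq C_p\eta^{\gamma_p}$.
\end{proof}

The lower bound takes three stages. We first describe a finite configuration of controls and observations which forces (\ref{lower-p}). We then build it on $\R^d$, with $\chi_\omega$ replaced by a density $\rho$. Last, we imitate $\rho$ by a perforated set.

\begin{Definition}\label{def-family}
Let $n\in\mathbb N$, $\theta>0$ and $C\geq1$. Functions $(\alpha_j,\beta_j,f_j,g_j)_{j=1}^n$ of space and time form an $(n,\theta,C)$-family if $(\alpha_j,f_j+g_j)\geq1/C$ for all $j$, and if, for all $S\subset\{1,\dots,n\}$ and all signs,
\begin{align*}
\Big\|\sum_{j\in S}\eps_j\alpha_j\Big\|_p&\leq C|S|^{1/p},&
\Big\|\sum_{j\in S}\eps_j\beta_j\Big\|_p&\leq C\theta^{-1}|S|^{1/2},\\
\Big\|\sum_{j\in S}\eps_jf_j\Big\|_q&\leq C|S|^{1/q},&
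\Big\|\sum_{j\in S}\eps_jg_j\Big\|_q&\leq C\theta|S|^{1/2}.
\end{align*}
\end{Definition}

This notion is stable under perturbations. There is $\delta(n,\theta,C)>0$ such that changing each function of an $(n,\theta,C)$-family by at most $\delta(n,\theta,C)$, in its own norm, gives an $(n,\theta,2C)$-family.

\begin{Lemma}\label{lem-criterion}
Let $C\geq1$. Suppose that for every $n\in\mathbb N$ and $\theta>0$, some rescaled system has an $(n,\theta,C)$-family with $L\alpha_j=L\beta_j$ and $f_j+g_j\in Y_q$ for all $j$. Then every control selection $R$ on $A_{T,p}$ satisfies (\ref{lower-p}).
\end{Lemma}

\begin{proof}
We take $\theta=\lambda n^{1/2-1/p}$, where $\lambda>0$ is chosen below, independently of $n$. Put $z_j\triangleq L\alpha_j=L\beta_j$, and let
$$
\kappa\triangleq C^{-1}n^{-1/p}\ \text{ if }p\geq2,\qquad
\kappa\triangleq C^{-1}\theta n^{-1/2}=C^{-1}\lambda n^{-1/p}\ \text{ if }p<2.
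$$
In both cases $\|\sum_j\eps_j\kappa z_j\|_{A_p}\leq1$. Let $F$ and $v_j$ be given by Lemma \ref{lem-signs} for the targets $\kappa z_j$. By (\ref{duality}), $(v_j,f_j+g_j)=\kappa(\alpha_j,f_j+g_j)$. Hence
\begin{equation}\label{split}
\frac{\kappa n}{C}\leq\sum_j(v_j,f_j)+\sum_j(v_j,g_j).
\end{equation}

Let $p\geq2$, and take $\lambda=(2M_RC^3)^{-1}$. Then
$$
\sum_j(v_j,g_j)=\E\Big(F(\eps),\sum_j\eps_jg_j\Big)\leq M_RC\theta\sqrt n=\frac{\kappa n}{2C}.
$$
We also have $\|\kappa z_j\|_{A_p}\leq\kappa\|\beta_j\|_p\leq\lambda^{-1}n^{-1/2}$. Lemma \ref{lem-signs}, with $S=\{j\}$, gives $(v_j,f_j)\leq\frac C2\mu_R(2\lambda^{-1}n^{-1/2})$. Now (\ref{split}) yields
\begin{equation}\label{large-p}
\mu_R(2\lambda^{-1}n^{-1/2})\geq C^{-3}n^{-1/p}.
\end{equation}

Let $p<2$, and take $\lambda=2M_RC^3$. The two sums exchange roles. We have $\sum_j(v_j,f_j)\leq M_RCn^{1/q}=\kappa n/(2C)$. Also $\|\kappa z_j\|_{A_p}\leq\kappa\|\alpha_j\|_p\leq\lambda n^{-1/p}$, so $(v_j,g_j)\leq\frac{C\theta}2\mu_R(2\lambda n^{-1/p})$. Now (\ref{split}) yields
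\begin{equation}\label{small-p}
\mu_R(2\lambda n^{-1/p})\geq C^{-3}n^{-1/2}.
\end{equation}
Since $n$ is arbitrary and $\mu_R$ is nondecreasing, (\ref{large-p}) and (\ref{small-p}) imply (\ref{lower-p}).
\end{proof}

Below, $\chi_+$ and $\chi_-$ are the characteristic functions of $\{x_1>0\}$ and $\{x_1<0\}$.

\begin{Lemma}\label{lem-density}
Let $d\geq2$. There is an absolute constant $C_1$ with the following property. For all $n\in\mathbb N$ and $\theta>0$, there are a measurable $\rho:\R^d\to[0,1]$ and, for $1\leq j\leq n$,
\begin{itemize}
\item free solutions $\phi_j$ and functions $w_j\in C_c^\infty(\R^d\times(0,\infty))$,
\item functions $\alpha_j,\beta_j\in C([0,\infty);L^2(\R^d))$ with compact support in $\R^d\times(0,\infty)$,
\end{itemize}
such that $(\sqrt\rho\,\alpha_j,\sqrt\rho\,\beta_j,\sqrt\rho\,\chi_+\phi_j,\sqrt\rho\,\chi_-\phi_j)_j$ is an $(n,\theta,C_1)$-family and
\begin{equation}\label{equivalent}
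\rho(\alpha_j-\beta_j)=-\partial_sw_j-\Delta w_j.
\end{equation}
\end{Lemma}

\begin{proof}
\emph{Step 1. A family for the transport equation.}
We work with $(x_1,\tau)\in\R\times(0,\infty)$. Fix $\psi,b\in C_c^\infty(0,1/2)$ with $\int\psi^2=\int b=1$. Put $\vartheta\triangleq\theta n^{-1/q}$, $J\triangleq(-2n,1)$ and
$$
W\triangleq\vartheta^2\chi_{(-2n,0]}+\chi_{(0,1)}.
$$
For $1\leq j\leq n$, define
$$
P_j(x_1,\tau)\triangleq\psi(x_1-\tau+n+j),\quad b_j(\tau)\triangleq b(\tau-n-j),\quad b_0(\tau)\triangleq n^{-1}b(\tau/n).
$$
The pulses $P_j$ move to the right at unit speed, and they are orthonormal at each time. They all lie in $(-2n,0)$ when $b_0(\tau)\neq0$. The pulse $P_j$ lies in $(0,1)$ when $b_j(\tau)\neq0$, and it meets $(0,1)$ only when $-\frac12<\tau-n-j<1$. All pulses vanish on $J$ when $\tau\geq2n+1$. Set
$$
\hat\alpha_j\triangleq b_jP_j,\quad\hat\beta_j\triangleq\vartheta^{-1}b_0P_j,\quad
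\hat f_j\triangleq\chi_+\sqrt WP_j,\quad\hat g_j\triangleq\chi_-\sqrt WP_j.
$$
Then $(\hat\alpha_j,\hat f_j+\hat g_j)=1$, and the facts just listed give
\begin{align*}
\Big\|\sum_{j\in S}\eps_j\hat\alpha_j\Big\|_p&=\|b\|_{L^p}|S|^{1/p},&
\Big\|\sum_{j\in S}\eps_j\hat\beta_j\Big\|_p&=\|b\|_{L^p}\vartheta^{-1}n^{-1/q}|S|^{1/2},\\
\Big\|\sum_{j\in S}\eps_j\hat f_j\Big\|_q&\leq3|S|^{1/q},&
\Big\|\sum_{j\in S}\eps_j\hat g_j\Big\|_q&\leq\vartheta(2n+1)^{1/q}|S|^{1/2}.
\end{align*}
So these functions form an $(n,\theta,C_*)$-family, with $C_*\triangleq\max\{3,\|b\|_{L^\infty}\}$. Moreover, $V_j\triangleq P_j\int_0^\tau(b_0-b_j)$ belongs to $C_c^\infty(J\times(0,\infty))$, and
\begin{equation}\label{transport}
-(\partial_\tau+\partial_1)V_j=(b_j-b_0)P_j=\sqrt W(\hat\alpha_j-\hat\beta_j).
\end{equation}

\medskip\noindent\emph{Step 2. From transport to heat.}
Let $k\geq1$. Since $d\geq2$, there is a real Schwartz function $h$ on $\R^{d-1}$, with $\|h\|=1$, whose Fourier transform is supported in $\{k^2\leq|\xi'|^2\leq k^2+1\}$. Put $H(s)\triangleq e^{k^2s}e^{s\Delta'}h$. Then
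\begin{equation}\label{transversal}
\|H(s)\|\leq1,\qquad\|H(s)-h\|\leq s,\qquad\|(\Delta'+k^2)h\|\leq1.
\end{equation}
Choose $h_0\in C_c^\infty(\R^{d-1})$ with $\|h_0-h\|\leq1/k$ and $\|(\Delta'+k^2)h_0\|\leq2$. Let $P_j^k(\cdot,\tau)\triangleq e^{(\tau/2k)\partial_1^2}P_j(\cdot,\tau)$, so that $(\partial_\tau+\partial_1)P_j^k=\frac1{2k}\partial_1^2P_j^k$. With $\tau=2ks$ and $c\triangleq e^{-k}/\max\{1,\vartheta\}$, define
\begin{align*}
\rho(x)&\triangleq c^2e^{2kx_1}W(x_1),\\
\phi_j(x,s)&\triangleq(2k)^{1/q}c^{-1}e^{-kx_1}P_j^k(x_1,\tau)H(x',s),\\
w_j(x,s)&\triangleq(2k)^{1/p-1}c\,e^{kx_1}V_j(x_1,\tau)h_0(x').
\end{align*}
Then $0\leq\rho\leq1$. Direct differentiation gives $\partial_s\phi_j=\Delta\phi_j$. The initial value of $\phi_j$ belongs to $\mathcal D$, because $h$ is $(\Delta')^2$ of a Schwartz function. As $P_j^k$ has Gaussian decay in $x_1$, $\phi_j$ is a free solution. By (\ref{transport}),
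$$
-\partial_sw_j-\Delta w_j=(2k)^{1/p}c\,e^{kx_1}\big[\sqrt W(\hat\alpha_j-\hat\beta_j)h_0-e_j\big],
$$
where
$$
e_j\triangleq\frac1{2k}\big[(\partial_1^2V_j)h_0+V_j(\Delta'+k^2)h_0\big].
$$
So (\ref{equivalent}) holds if we put
$$
\alpha_j\triangleq(2k)^{1/p}\rho^{-1/2}\hat\alpha_jh_0,\qquad
\beta_j\triangleq(2k)^{1/p}\rho^{-1/2}\big(\hat\beta_jh_0+W^{-1/2}e_j\big)
$$
for $x_1\in J$, and $\alpha_j=\beta_j=0$ elsewhere. These functions have the required continuity and supports.

\medskip\noindent\emph{Step 3. The limit $k\to\infty$.}
The powers of $2k$ compensate for $\mathrm ds=\mathrm d\tau/2k$. Thus the family in the statement has the same norms and pairings as the following family in the variables $(x,\tau)$:
\begin{equation}\label{k-family}
\big(\hat\alpha_jh_0,\ \ \hat\beta_jh_0+W^{-1/2}e_j,\ \ \chi_+\sqrt WP_j^kH,\ \ \chi_-\sqrt WP_j^kH\big)_j.
\end{equation}
Let $k\to\infty$, with $n$ and $\theta$ fixed. Then $\|W^{-1/2}e_j\|_p=O(1/k)$. Also $P_j^k\to P_j$ pointwise, and $|P_j^k|\leq\|\psi\|_{L^\infty}$. When $\tau\geq4n+2$, the support of $P_j(\cdot,\tau)$ is at distance at least $\tau/2$ from $J$. The Gaussian tail bound then gives $|P_j^k|\leq\|\psi\|_{L^\infty}e^{-k\tau/8}$ on $J$. Hence $P_j^k\to P_j$ in $L^q(0,\infty;L^2(J))$.

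Together with (\ref{transversal}), this shows that the distance from (\ref{k-family}) to $(\hat\alpha_jh,\hat\beta_jh,\hat f_jh,\hat g_jh)_j$ tends to $0$. The latter is an $(n,\theta,C_*)$-family. A large $k$ therefore proves the lemma, with $C_1=2C_*$.
\end{proof}

Replacing $\rho$ by a characteristic function creates an error which is small only in a weak norm. The next lemma, proved in the Appendix, removes such errors. We write $B_N$ for the open ball of center $0$ and radius $N$.

\begin{Lemma}\label{lem-correction}
Let $N>0$ and $0<s_0<s_1$. Let $\Lambda$ be $-\Delta$ on $B_{3N}$ with the Dirichlet condition. Consider a rescaled system with
$$
B_{3N}\subset\Omega_r,\qquad B_{3N}\setminus\overline{B_N}\subset\omega_r,\qquad|a_r|\leq1,\qquad T_r>s_1.
$$
Let $f\in L^\infty(0,T_r;L^2(\Omega_r))$ be supported in $\overline{B_N}\times[s_0,s_1]$. Then there is a control $u$ such that the solution of (\ref{rescaled}), with right side $f+\chi_{\omega_r}u$, has zero final state, and
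$$
\|u\|_p\leq C\|\Lambda^{-1/4}f\|_\infty,\qquad C=C(d,N,s_0,s_1).
$$
\end{Lemma}

\begin{proof}[Proof of part $(ii)$ of Theorem \ref{thm-p}]
\emph{Step 1. The set $K$.}
Consider the pairs $(E,N)$, where $N\in\mathbb N$ and $E\subset B_N$ is a non-empty finite union of disjoint closed cubes with rational vertices. There are countably many. Arrange them in a sequence $(E_m,N_m)$ in which each pair occurs infinitely often. Let $x_*$ be the center of $B$. Choose disjoint closed balls in $B\setminus\{x_*\}$, with centers $x_m\to x_*$ and radii $3N_mr_m\to0$. Define
$$
K\triangleq\{x_*\}\cup\bigcup_m(x_m+r_mE_m).
$$
This compact set does not depend on $T$, $a$ or $p$. In the system rescaled at $(x_m,r_m)$, we have
\begin{equation}\label{local}
B_{3N_m}\subset\Omega_{r_m},\qquad\omega_{r_m}\cap B_{3N_m}=B_{3N_m}\setminus E_m.
\end{equation}
Now fix $T$, $a$, $p$, $n$ and $\theta$. We verify the hypothesis of Lemma \ref{lem-criterion}, with $C=4C_1$.

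\medskip\noindent\emph{Step 2. Perforations which imitate $\rho$.}
Take $\rho,\phi_j,w_j,\alpha_j,\beta_j$ from Lemma \ref{lem-density}, and let $\delta\triangleq\delta(n,\theta,2C_1)$. Choose $0<s_0<s_1$ and a cube $Q=(-\ell,\ell)^d$, $\ell\in\mathbb N$, such that all $w_j,\alpha_j,\beta_j$ are supported in $Q\times[s_0,s_1]$ and
\begin{equation}\label{outside}
\|\chi_{\R^d\setminus Q}\,\phi_j\|_q\leq\delta/2\quad\text{for all }j.
\end{equation}
Fix $N\in\mathbb N$ with $\overline Q\subset B_N$.

For $i\in\mathbb N$, divide $Q$ into cells of side $1/i$. From the interior of each cell remove a closed cube with rational vertices. Choose its size so that the remaining fraction of the cell differs by at most $1/i$ from the mean of $\rho$ on the cell. Let $E^i$ be the union of the removed cubes, and put $\chi^i\triangleq\chi_{Q\setminus E^i}$. Then $\chi^i\to\rho\chi_Q$ weakly star in $L^\infty(\R^d)$.

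In particular, $\|\chi^ig\|\to\|\chi_Q\sqrt\rho\,g\|$ for each $g\in L^2(\R^d)$. By dominated convergence in time, the same holds for the norms $\|\cdot\|_p$ and $\|\cdot\|_q$. Also $(\chi^i\alpha_j,\phi_j)\to(\rho\alpha_j,\phi_j)$. Hence, for large $i$,
\begin{equation}\label{i-family}
(\chi^i\alpha_j,\ \chi^i\beta_j,\ \chi^i\chi_+\phi_j,\ \chi^i\chi_-\phi_j)_j\ \text{ is an }(n,\theta,2C_1)\text{-family}.
\end{equation}
Let $\Lambda$ be as in Lemma \ref{lem-correction}. Since $\Lambda^{-1/4}$ is compact, the uniformly bounded operators $g\mapsto\Lambda^{-1/4}[(\chi^i-\rho\chi_Q)g]$ tend to $0$ strongly on $L^2(B_{3N})$. The convergence is uniform on the compact set $\{(\alpha_j-\beta_j)(s)\mid s\geq0\}$. So
\begin{equation}\label{weak-error}
\big\|\Lambda^{-1/4}[(\chi^i-\rho)(\alpha_j-\beta_j)]\big\|_\infty\to0\quad\text{as }i\to\infty.
\end{equation}

\medskip\noindent\emph{Step 3. Exact controls and exact observations.}
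Given $i$, take a large $m$ with $(E_m,N_m)=(E^i,N)$, and rescale at $(x_m,r_m)$. By (\ref{local}), $\chi_{\omega_{r_m}}=\chi^i$ on $Q$, and Lemma \ref{lem-correction} applies. Let $u_j$ be the control it gives for the source
\begin{align*}
F_j&\triangleq\chi^i(\alpha_j-\beta_j)-(-\partial_s-\Delta+a_{r_m})w_j\\
&=(\chi^i-\rho)(\alpha_j-\beta_j)-a_{r_m}w_j,
\end{align*}
where we used (\ref{equivalent}). The source $(-\partial_s-\Delta+a_{r_m})w_j$ has the state $w_j$, whose final value is zero. Therefore
\begin{equation}\label{same-target}
L(\chi^i\alpha_j)=L(\chi^i\beta_j-u_j).
\end{equation}
The constant in Lemma \ref{lem-correction} does not depend on $i$ or $m$, and $|a_{r_m}|\leq r_m^2\|a\|_{L^\infty}$. By (\ref{weak-error}), we can fix $i$ so that (\ref{i-family}) holds and $\|u_j\|_p\leq\delta$ for all $j$ and all large $m$ as above.

For such $m$ large enough, Lemma \ref{lem-transplant} gives solutions $\varphi_j$ of (\ref{rescaled-adj}) with $\|\varphi_j-\phi_j\|_q\leq\delta/2$ on $\Omega_{r_m}\times(0,T_{r_m})$. Put $\xi_j\triangleq\chi_{\omega_{r_m}}\varphi_j\in Y_q$. By (\ref{outside}), $\|\xi_j-\chi^i\phi_j\|_q\leq\delta$ there. Restricting (\ref{i-family}) to this cylinder does not increase its norms or change its pairings. By the choice of $\delta$,
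$$
(\chi^i\alpha_j,\ \chi^i\beta_j-u_j,\ \chi_+\xi_j,\ \chi_-\xi_j)_j
$$
is an $(n,\theta,4C_1)$-family. In view of (\ref{same-target}), Lemma \ref{lem-criterion} now gives (\ref{lower-p}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
$(i)$ A linear selection has $\mu_R(\eta)\leq C\eta$. This contradicts (\ref{lower-infty}), and it contradicts (\ref{lower-p}) when $p\neq2$. Note that the region of Theorem \ref{thm-p}$(ii)$ satisfies (H), at a face of any of its cubes.

$(ii)$ Suppose that $P$ is a bounded projection of $L^q(0,T;L^2(\omega))$ onto $Y_{T,q}$. Let $u\in L^p(0,T;L^2(\omega))$, extended by zero. By (\ref{duality}), $LP^*u=Lu$, and $Lu=0$ implies $P^*u=0$. So $Lu\mapsto P^*u$ defines a linear selection of norm at most $\|P\|$, against $(i)$.

$(iii)$ The map $R_2$ is a linear isometry on $A_{T,2}$, and $A_{T,p}$ embeds continuously in $A_{T,2}$. By Fatou's lemma, the sets $\{z\in A_{T,p}\mid\|R_2z\|_p\leq N\}$, $N\in\mathbb N$, are closed in $A_{T,p}$. If one of them had an interior point, $R_2$ would be a linear selection on $A_{T,p}$. The claim follows from $(i)$ and Baire's theorem.
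\end{proof}

\section{Appendix}

We use the null controllability theorem of Fern\'andez-Cara and Zuazua \cite[Section 3]{FZ}, in the following form. Let $D$ be a ball, $O\subset D$ a non-empty open set and $s_0>0$. For the Dirichlet heat equation in $D$ with any potential bounded by $1$, every initial state $y_0\in L^2(D)$ can be driven to zero in time $s_0$ by a control supported in $O$, whose norm in $L^\infty(0,s_0;L^2(D))$ is at most $C(D,O,s_0)\|y_0\|$.

\begin{proof}[Proof of Lemma \ref{lem-correction}]
Put $O\triangleq B_{3N}\setminus\overline{B_N}$ and $\delta\triangleq\|\Lambda^{-1/4}f\|_\infty$. For a control $v$ supported in $O\times(0,s_0)$, let $e$ solve
$$
-e_s+\Lambda e+a_re=f+v\ \text{ in }B_{3N}\times(0,s_1),\qquad e(s_1)=0.
$$
The operator $\Lambda^\gamma e^{-\sigma\Lambda}$ has norm at most $C\sigma^{-\gamma}$. So Duhamel's formula gives, for $\gamma\in\{0,\frac12\}$,
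\begin{equation}\label{duhamel}
\|\Lambda^\gamma e(s)\|\leq C\int_s^{s_1}\Big[(\sigma-s)^{-\gamma-1/4}\delta+(\sigma-s)^{-\gamma}\big(\|v(\sigma)\|+\|e(\sigma)\|\big)\Big]\mathrm d\sigma.
\end{equation}
The state $e(s_0)$ does not depend on $v$. By (\ref{duhamel}) with $\gamma=0$ and Gronwall's inequality, $\|e(s_0)\|\leq C\delta$. By null controllability, we can choose $v$ with $\|v\|_\infty\leq C\delta$ and $e(0)=0$. Using (\ref{duhamel}) first with $\gamma=0$ and then with $\gamma=\frac12$, we get $\|e\|_\infty+\|\nabla e\|_\infty\leq C\delta$.

Take $\zeta\in C_c^\infty(B_{3N})$ with $\zeta=1$ on $B_{2N}$. Extended by zero, $y\triangleq\zeta e$ vanishes at $s=0$ and at $s=T_r$. It satisfies
$$
-y_s-\Delta y+a_ry=f+u,\qquad u\triangleq\zeta v-2\nabla\zeta\cdot\nabla e-e\Delta\zeta.
$$
The control $u$ vanishes outside $O\times(0,s_1)$, and $O\subset\omega_r$. Since $\|u\|_\infty\leq C\delta$, we also have $\|u\|_p\leq C\delta$.
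\end{proof}

\end{document}
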